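# Prophet Inequalities under Prior-Free Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms that act on locally private reports can seldom redesign the privacy mechanism for each decision. Azize, Molina, Richard and Perchet found the optimal stopping strategy under $\varepsilon$-local differential privacy (LDP), but each of its mechanisms depends on the distributions of all later arrivals. We ask what is lost when the mechanisms are fixed *before* the distributions, which remain known to the decision maker. For values in $\{0\}\cup[1,R]$ and $\Lambda=\ln\ln R$, the fraction of the optimal $\varepsilon$-LDP value that can be guaranteed is
$$(1+o(1))\left(e^{-\varepsilon}+\frac{2\ln 2}{\Lambda+(\Lambda-\varepsilon)_+}\right)$$
as $R\to\infty$, uniformly in $\varepsilon$. One explicit mechanism, shared by all agents and all horizons, attains it. We also determine, up to an absolute constant, the ratio against the non-private online and prophet benchmarks for every horizon $n$. The budget needed for a constant ratio moves from $\ln n$ to $\ln n+\Theta(\ln\ln R)$. On an unbounded range, prior-free reports are worthless in the worst case. The impossibility results rest on the Boole–Stein–Weiss identity for the Hilbert transform.

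## 1 Introduction

In an online stopping problem, a decision maker meets $n$ agents one after another and may select one of them on the spot. The agents may be job candidates, visitors to a website, or buyers. Their values are personal data, and local differential privacy protects them by having each agent randomize her value before it leaves her hands.

Azize et al. [2026] solved this problem when the decision maker also designs the randomization. Agent $i$ applies randomized response to a single question: does her value exceed the value of continuing? The strategy earns at least an $e^\varepsilon/(n-1+e^\varepsilon)$ fraction of the non-private online optimum, and this is tight.

To ask that question, one must already know the market in which the answer will be used. Yet a randomizer is often audited and installed on devices long before any particular decision. A candidate may privatize her score once and show the same report to several firms, each with its own applicant pool. A seller may not wish to announce her continuation value. In each case the decision maker knows the distributions and the mechanism does not. This suggests the following question.

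> *How well can one stop when the privacy mechanisms are chosen without knowing the distributions, and which mechanism should be chosen?*

Let the nonzero values lie in $[1,R]$ and write $\Lambda=\ln\ln R$. There are two simple baselines. Ignoring the reports keeps an $e^{-\varepsilon}$ fraction of the value of the tailored strategy. Guessing the threshold at random finds it, up to a factor of two, with probability about $1/\log R$.

**Contributions.** We obtain the following results.

1. **A prior-free mechanism.** In the *random ruler*, an agent lays a grid of random spacing and offset on the logarithmic value axis and privately reports her cell. The decision maker inspects only the first cell that lies entirely above her threshold (Section 4).

2. **A sharp ratio against tailored mechanisms.** The random ruler is optimal up to a factor $1+o(1)$ for every $\varepsilon$ (Theorem 6.1). The optimal ratio is not monotone in $\varepsilon$. It follows $e^{-\varepsilon}$ down to about $1/\log_2\log R$, rises to $2/\log_2\log R$ at $\varepsilon=\Lambda$, and stays there. The upper bound allows a different mechanism for each agent and arbitrary message spaces.

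3. **Ratios against non-private benchmarks.** We find the order of the optimal ratio for all $n$, $\varepsilon$ and $R$ (Theorem 7.1). Apart from the term $1/n$, which needs no reports, the ratio of Azize et al. is multiplied by $\min\{1,(1+|\varepsilon-\ln n|)/\Lambda\}$, up to constants. This factor is smallest at their phase transition $\varepsilon=\ln n$.

**Table 1. Worst-case ratios.** The last two columns are new. Here $r_n=e^\varepsilon/(n-1+e^\varepsilon)$.

| Benchmark | Tailored mechanisms | Prior-free, range $R$ | Prior-free, unbounded |
|---|---|---|---|
| Optimal LDP online value, worst $n$ | $1$ | $(1+o(1))\big(e^{-\varepsilon}+\frac{2\ln2}{\Lambda+(\Lambda-\varepsilon)_+}\big)$ | $e^{-\varepsilon}$ |
| Optimal non-private online value | $r_n$ [Azize et al. 2026] | $\Theta\big(\frac1n+r_n\min\{1,\frac{1+\lvert\varepsilon-\ln n\rvert}{\Lambda}\}\big)$ | $1/n$ |

## 2 Related Work

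The classical prophet inequality gives the online decision maker half of the expected maximum [Krengel and Sucheston 1977]. Assaf et al. [1998] extend it to noisy observations through given channels, and Azize et al. [2026] optimize the channels under LDP. The latter ask whether one mechanism can serve at all time steps. We require more, namely that it serve for all priors, and Remark 1 shows that this is where the loss arises. Sample-based prophet inequalities [Azar et al. 2014; Rubinstein et al. 2020] withhold the prior from the decision maker, whereas we withhold it only from the mechanism.

Universally optimal private mechanisms exist for counting queries [Ghosh et al. 2012] but not much beyond them [Brenner and Nissim 2014]. Closest to our question, Zhang [2026] considers one LDP report that must serve an unknown one-shot decision problem. For ordered two-action problems on $m$ states, a random threshold retains a $1/(m-1)$ fraction of the *value of information*, and this is optimal. After rounding values to powers of two, that result gives a guarantee of order $1/\log R$ in our problem. We measure the selected value itself, as is usual for prophet inequalities. The answer is then exponentially better and needs a different mechanism.

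The random ruler is a continuous relative of the hierarchical method for private range queries [Cormode et al. 2019], in which each user reports her cell at a random level of a tree. It uses randomized response [Warner 1965; Kairouz et al. 2016] and optimized unary encoding [Wang et al. 2017] as components. Work on private threshold queries and distribution functions [Edmonds et al. 2020; Liu et al. 2026] averages many reports. Here each decision concerns one report, and what matters is the power of a test at a very small level.

Our upper bounds use the staircase decomposition of Kairouz et al. [2016] and a multiscale version of the long shots of Azize et al. They also use an identity of Boole [1857] and Stein and Weiss [1959]; see Colzani et al. [2010] for refinements. Logarithmic obstructions for the triangular matrix are familiar from margin complexity [Forster et al. 2003] and fractional rectangle covers [Chistikov et al. 2017]. The covering problem guided us to the constant for very large $\varepsilon$. We use no result from these last two papers.

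## 3 Model

**Notations.** We write $K=e^\varepsilon$, $p=K/(K+1)$, $q=1/(K+1)$, $x_+=\max(x,0)$, and
$$\mathcal X_R=\{0\}\cup[1,R],\qquad \Lambda=\ln\ln R,\qquad \Lambda_\varepsilon=\Lambda+(\Lambda-\varepsilon)_+ .$$
Throughout, $0\le\varepsilon<\infty$ and $R$ exceeds an absolute constant. Asymptotic notation refers to $R\to\infty$ and is uniform in all other parameters.

Two functions recur:
$$h(a)=(1+a)\ln(1+a)-a\ln a,\qquad \psi(\lambda)=-\ln(1-e^{-\lambda}).$$
The function $h$ is increasing and concave, with $h(0)=0$ and $h(1)=2\ln2$. For $a>0$,
$$h(a)=\int_0^1\ln\Big(1+\frac av\Big)dv=\min_{\lambda>0}\big(a\lambda+\psi(\lambda)\big),\qquad 0\le h(a)-\ln(1+a)\le1. \tag{1}$$

### 3.1 Online Stopping under Local Differential Privacy

Let $\mathcal C_n(R)$ be the set of sequences $\mathbf X=X_{1:n}$ of independent random variables in $\mathcal X_R$, not all almost surely zero. A mechanism $Q$ is $\varepsilon$-LDP if $Q(A\mid x)\le K\,Q(A\mid x')$ for all inputs $x,x'$ and events $A$. Agent $i$ independently draws a report $Z_i\sim Q_i(\cdot\mid X_i)$. A *test* is a measurable function $\varphi$ of a report with values in $[0,1]$.

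Let $\mathcal V_{Q_{1:n}}(\mathbf X)$ be the largest expected value selected by a stopping rule that sees only the reports. We write $\mathcal V_Q$ when all agents use $Q$. By Assaf et al. [1998], it equals $U_1$, where $U_{n+1}=0$ and
$$U_i=\mathbb E\max\big(\mathbb E[X_i\mid Z_i],U_{i+1}\big)=U_{i+1}+\sup_\varphi\mathbb E\big[(X_i-U_{i+1})\varphi(Z_i)\big]. \tag{2}$$

The tailored value $\mathcal W_\varepsilon(\mathbf X)$ is the maximum of $\mathcal V_{Q_{1:n}}(\mathbf X)$ over $\varepsilon$-LDP mechanisms. By Azize et al. [2026, Section 4], it equals $W_1$, where $W_{n+1}=0$ and
$$W_i=\max\big(\mathbb EX_i,\ W_{i+1},\ \mathbb E\phi(X_i,W_{i+1})\big),\qquad \phi(x,w)=p\max(x,w)+q\min(x,w). \tag{3}$$

The non-private online and prophet values are $\mathcal V(\mathbf X)$ and $\mathcal M(\mathbf X)=\mathbb E\max_iX_i$.

### 3.2 Prior-Free Mechanisms

We now choose the mechanisms first and the instance second:
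$$\rho(\varepsilon,R)=\inf_n\ \sup_{Q_{1:n}}\ \inf_{\mathbf X\in\mathcal C_n(R)}\frac{\mathcal V_{Q_{1:n}}(\mathbf X)}{\mathcal W_\varepsilon(\mathbf X)},\qquad \sigma_n(\varepsilon,R)=\sup_{Q_{1:n}}\ \inf_{\mathbf X\in\mathcal C_n(R)}\frac{\mathcal V_{Q_{1:n}}(\mathbf X)}{\mathcal V(\mathbf X)}.$$
The suprema are over $\varepsilon$-LDP mechanisms, which may depend on $i,n,\varepsilon$ and $R$. The stopping rule may still depend on the distributions.

For every event $A$, we have $\mathbb E[X_iQ_i(A\mid X_i)]\le K\,\mathbb E[X_i]\Pr(Z_i\in A)$. Hence $\mathbb E[X_i\mid Z_i]\le K\,\mathbb EX_i$. The *blind* rule, which selects the largest mean, therefore shows that
$$\mathcal V_{Q_{1:n}}\ \ge\ \max_i\mathbb EX_i\ \ge\ \max\big(\mathcal W_\varepsilon/K,\ \mathcal M/n\big). \tag{4}$$

## 4 A Prior-Free Mechanism

### 4.1 A Reduction to Threshold Tests

Say that $Q$ has *power $b$ at level $\eta$* if, for every $w>0$, some test $\varphi_w$ satisfies
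$$\mathbb E[\varphi_w(Z)\mid X=x]\le\eta\ \text{ for all }x\le w,\qquad \mathbb E[\varphi_w(Z)\mid X=x]\ge b\ \text{ for all }x\ge2w.$$

**Proposition 4.1.** *Let $\mathbf X\in\mathcal C_n(R)$.*

*(a) If $Q$ has power $cp$ at level $q$, with $0<c\le1/2$, then $\mathcal V_Q\ge c\,\mathcal W_\varepsilon$.*

*(b) If $Q$ has power $b$ at level $1/n$, then $\mathcal V_Q\ge b\mathcal M/4$.*

*Proof.* Write $\bar\varphi_w(x)=\mathbb E[\varphi_w(Z)\mid X=x]$.

(a) We show $U_i\ge cW_i$ by backward induction. Since $U_i\ge\max(\mathbb EX_i,U_{i+1})$, only the third term of (3) needs attention, and only when $W:=W_{i+1}>0$. Put $w=cW\le U_{i+1}$. For every $x$,
$$(x-w)\bar\varphi_w(x)\ \ge\ cp\,(x-W)_+-cq\,(W-x)_+\ =\ c\,\phi(x,W)-w.$$
For $x\le w$ this follows from $w-x\le c(W-x)$. For $w<x\le W$ the left side is nonnegative and the right side is nonpositive. For $x>W\ge2w$ it follows from the power bound. The first expression in (2) is increasing in $U_{i+1}$, so
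$$U_i\ge w+\mathbb E[(X_i-w)\varphi_w(Z_i)]\ge c\,\mathbb E\phi(X_i,W).$$

(b) Put $w=\mathcal M/4$. As $b\le1$, we may assume $U_1\le w$. By (2),
$$U_i-U_{i+1}\ge\mathbb E[(X_i-U_1)\varphi_w(Z_i)]\ge b\,\mathbb E(X_i-2w)_+-U_1/n.$$
Summing over $i$ gives $2U_1\ge b(\mathcal M-2w)=b\mathcal M/2$. ∎

**Remark 1.** Part (b) uses only the threshold $\mathcal M/4$. For $n\ge2$, let every agent send $1$ with probability $K/(n-1+K)$ if her value exceeds $\mathcal M/4$, and with probability $1/(n-1+K)$ otherwise. This static $\varepsilon$-LDP mechanism earns at least $\frac{K}{4(n-1+K)}\mathcal M$. A static mechanism therefore loses only a constant factor in the worst-case ratio, provided it may depend on the prior.

### 4.2 The Random Ruler

Give the value $0$ the position $s(0)=0$, and give $x\in[1,R]$ the position $s(x)=1+\log_2x$. All positions lie in $[0,D]$, where $D=1+\log_2R$. Fix a parameter $P\ge2$. Let $\omega(\ell)=1/2$ for $\ell<PD/K$, and $\omega(\ell)=1$ otherwise. An agent with value $x$ proceeds as follows.

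1. She draws a spacing $\ell\in[1/P,PD]$ with density $1/(\Xi\,\omega(\ell)\,\ell)$. The normalizing constant is
$$\Xi=\ln(P^2D)+\big(\ln(P^2D/K)\big)_+ .$$
2. She draws $u$ uniformly from $[0,\ell)$, cuts the line into cells $[u+j\ell,u+(j+1)\ell)$, and publishes $(\ell,u)$. Her *own* cell is the one containing $s(x)$. Let $N\le D/\ell+2$ be the number of cells that meet $[0,D]$.
3. She publishes a set of *marked* cells among these $N$.
   - If $\ell<PD/K$, she marks cells independently: her own with probability $1/2$, and each other cell with probability $q$.
   - If $\ell\ge PD/K$, she marks exactly one cell: her own with probability $K/(K+N-1)$, and each other cell with probability $1/(K+N-1)$.

The grid is independent of $x$. Given the grid, likelihood ratios are at most $p/q=K$ in the first case and $K$ in the second. Hence the mechanism is $\varepsilon$-LDP. Fine grids mark the own cell only half of the time, and the weight $\omega$ compensates for this.

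**Proposition 4.2.** *Let $\zeta=(1+1/P+1/K)^{-1}$ and*
$$h_P(a)=\int_0^1\Big(\ln\frac{\min(a+v,P)}{\max(v,1/P)}\Big)_+dv.$$
*For every $a>0$, the random ruler has power $\zeta h_P(a)/\Xi$ at level $aq$. At level $q$ it has power*
$$\frac{\zeta h_P(1)}{\Xi}+q\Big(1-\frac{4\ln2}{\Xi}\Big).$$
*Moreover, $h_P(a)\ge h(a)-1/P$ for $a\le P-1$.*

*Proof.* If $\ell\ge PD/K$, then $N-1\le K/P+1$. So for every grid the own cell is marked with probability at least $\zeta\omega(\ell)$. Any other cell is marked with a probability that is at most $q$ and does not otherwise depend on $x$. By adding random marks, the decision maker makes this probability exactly $q$ for all cells of the infinite grid.

Fix $w>0$ and let $t=\sup\{s(x):x\in\mathcal X_R,\ x\le w\}$. The test *inspects* the cells whose left endpoint lies in $(t,t+a\ell]$, and accepts if one of them is marked. On average it inspects $a$ cells. If $x\le w$, none of them is the own cell, so the level is at most $aq$.

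If $x\ge2w$, then $d=s(x)-t\in[1,D]$. The own cell starts at $s(x)-\ell\xi$, where $\xi$ is uniform on $[0,1)$ and independent of $\ell$. It is inspected exactly when
$$\frac d{a+\xi}\le\ell<\frac d\xi. \tag{5}$$
The support of $\ell$ contains $[d/P,Pd]$. Integrating $\zeta\omega(\ell)$ against the density of $\ell$ shows that the own cell is inspected and marked with probability at least $\zeta h_P(a)/\Xi$.

For $a=1$, exactly one cell is inspected. By (5) and (1), it is the own cell with probability at most $2h(1)/\Xi$. Otherwise it is marked with probability $q$, which gives the extra term.

Finally, for $a\le P-1$ we have $h(a)-h_P(a)\le\int_0^{1/P}\ln\frac1{Pv}\,dv=1/P$. ∎

## 5 Instances That Are Hard for Every Mechanism

Let $B=e^{2\Lambda}$ and $m=\lfloor\ln R/(2\Lambda)\rfloor$. The values $B,B^2,\dots,B^m$ lie in $\mathcal X_R$, and $\ln m=\Lambda-O(\ln\Lambda)$. We look for a cut between low and high values that the reports can hardly detect.

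### 5.1 Hard Pairs

For finite nonnegative measures $\alpha,\beta$ on $[m]$, put
$$\Delta_Q(\beta,\alpha)=\sup_\varphi\sum_{s=1}^m\big(\beta(s)-\alpha(s)\big)\,\mathbb E[\varphi(Z)\mid X=B^s]\ \ge0.$$
Call a pair of positive numbers $(\Gamma,\delta)$ *hard* if there are a nonempty set $G\subseteq[m]$ and measures $(\beta_t,\alpha_t)_{t\in G}$ with the following properties:

- $\beta_t$ is a probability measure on $\{t+1,\dots,m\}$;
- $\alpha_t$ is a measure of mass $\Gamma$ on $\{1,\dots,t\}$;
- every $\varepsilon$-LDP mechanism $Q$ satisfies $\frac1{|G|}\sum_{t\in G}\Delta_Q(\beta_t,\alpha_t)\le\delta$.

Adding mass to $\alpha_t$ cannot increase $\Delta_Q$. Hence a hard pair stays hard when either coordinate increases.

**Proposition 5.1.** *There is $\chi=\chi(R)\ge1$, tending to $1$, such that the following pairs are hard:*
$$\text{(a)}\quad\chi\cdot\Big(1+\frac{K\lambda}{\Lambda},\ \frac{\psi(\lambda)}{\Lambda}\Big)\ \text{ for every }\lambda>0;\qquad\quad\text{(b)}\quad\chi\cdot\Big(1+\frac{K\ln2}{\Lambda_\varepsilon},\ \frac{\ln2}{\Lambda_\varepsilon}\Big).$$

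*Proof sketch (full proof in Appendix A).* Give the point $s$ a weight of about $1/|s-t|$ on both sides of the cut. Each side has mass about $\Lambda$. The difference of the two sides acts on likelihoods as the Hilbert transform, whose upper tail on indicator functions is known exactly. This gives (a).

For (b), we double the weights at distances below about $m/K$, and move part of $\alpha_t$ far to the left of the cut. A message that is useful at many cuts at these fine scales is also sent by many distant low values, and that part of $\alpha_t$ charges it for them.

### 5.2 From Hard Pairs to Long Shots

**Lemma 5.2.** *Let $(\Gamma,\delta)$ be hard and let $Q_{1:n}$ be $\varepsilon$-LDP. There are a choice of unit for the values, numbers $\delta_1,\dots,\delta_n\ge0$ with average at most $\delta$, and distributions $(F^y)_{y>0}$ on $\mathcal X_R$ such that $X_i\sim F^y$ implies*
$$\Pr(X_i\ge1)\le\mathbb E\big[X_i\mathbf 1\{X_i\ge1\}\big]=\frac y{1+y}, \tag{6}$$
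$$\mathbb E\big(\mathbb E[X_i\mid Z_i]-1/B-\Gamma y\big)_+\le y\,\delta_i. \tag{7}$$

*Proof.* By averaging, there is $t\in G$ for which the numbers $\delta_i=\Delta_{Q_i}(\beta_t,\alpha_t)$ have average at most $\delta$. Take $B^{t+1}$ as the unit, so that the point $s$ has value $v_s=B^{s-t-1}$. Then $v_s\ge1$ for $s>t$, and $v_s\le1/B$ for $s\le t$.

Put $\mu=y/(1+y)$. Let $F^y$ give mass $\mu\beta_t(s)/v_s$ to each $s>t$, and spread the remaining mass proportionally to $\alpha_t$. This remaining mass is at least $1-\mu$, and (6) holds.

Let $w=1/B+\Gamma y$, and consider a test that accepts the point $s$ with probability $\bar\varphi(s)$. Then
$$\mathbb E[(X_i-w)\varphi(Z_i)]\le\mu\sum_s\beta_t(s)\bar\varphi(s)-y(1-\mu)\sum_s\alpha_t(s)\bar\varphi(s)\le\mu\delta_i,$$
because $y(1-\mu)=\mu$. Taking the supremum over tests gives (7). ∎

## 6 Competitive Ratio Against Tailored Mechanisms

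**Theorem 6.1.** *Uniformly in $\varepsilon\ge0$,*
$$\rho(\varepsilon,R)=(1+o(1))\Big(e^{-\varepsilon}+\frac{2\ln2}{\Lambda+(\Lambda-\varepsilon)_+}\Big).$$
*The lower bound is attained for all $n$ at once when every agent uses the random ruler with $P=\Lambda$.*

*Proof of the lower bound.* If $K<\sqrt\Lambda$, the second term is $o(1/K)$ and (4) suffices. Otherwise $\zeta=1-o(1)$ and $\Xi=\Lambda_\varepsilon+O(\ln\Lambda)$. By Proposition 4.2, the ruler has power $(1-o(1))(q+2\ln2/\Lambda_\varepsilon)$ at level $q$. Since $q=p/K$ and $p\le1$, this is at least $cp$ with
$$c=(1-o(1))\big(1/K+2\ln2/\Lambda_\varepsilon\big).$$
For large $R$ we have $c\le1/2$, and Proposition 4.1(a) applies. ∎

For the upper bound, we choose each long shot so that the threshold in (7) equals our bound on the value of continuing.

*Proof of the upper bound.* Let $n=\lceil K\sqrt\Lambda\rceil$. Suppose that $Q_{1:n}$ guarantees $\mathcal V_{Q_{1:n}}\ge c\,\mathcal W_\varepsilon$ on $\mathcal C_n(R)$, with $c>0$. Apply Lemma 5.2 to the pair $(\Gamma,\delta)$ of Proposition 5.1(b). Define
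$$y_n=\frac{\Lambda}{B\Gamma},\qquad y_{i-1}=y_i\Big(1+\frac{\delta_i}\Gamma\Big)\quad(i=n,\dots,1),$$
and let $X_i\sim F^{y_i}$. We have $\delta/\Gamma\le1/K$ and $\Gamma\ge K/(4\Lambda)$. So, for large $R$,
$$y_i\le y_ne^{n\delta/\Gamma}\le\frac{4\Lambda^2e^{2\sqrt\Lambda-2\Lambda}}K\le\frac q\Lambda. \tag{8}$$

*The prior-free value.* We claim that $U_i\le1/B+\Gamma y_{i-1}$. This holds for $i=n+1$. If it holds for $i+1$, then (2) and (7) give
$$U_i\le1/B+\Gamma y_i+y_i\delta_i=1/B+\Gamma y_{i-1}.$$
By the choice of $y_n$, it follows that $U_i\le(1+1/\Lambda)\Gamma y_{i-1}$.

Replacing $X_1,\dots,X_{i-1}$ by zero gives an instance whose two values are $U_i$ and $W_i$. Hence $U_i\ge cW_i$ for every $i$, and
$$r_i:=\frac{W_i}{y_{i-1}}\ \le\ r^*:=\Big(1+\frac1\Lambda\Big)\frac\Gamma c.$$

*The tailored value.* Put $p'=p(1-q/\Lambda)$. By (3), (6) and (8),
$$W_i\ge p\,\mathbb E\max(X_i,W_{i+1})\ge p\,\frac{y_i+W_{i+1}}{1+y_i}\ge p'(y_i+W_{i+1}).$$
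Dividing by $y_i$ gives $r_i(1+\delta_i/\Gamma)\ge p'(1+r_{i+1})$. We sum over $i$, using $r_{n+1}=0$:
$$np'\le\sum_{i=1}^nr_i\Big(1-p'+\frac{\delta_i}\Gamma\Big)+p'r_1\le r^*\Big(n(1-p')+\frac{n\delta}\Gamma+p'\Big).$$
Now $1-p'\le(1+1/\Lambda)q$, $p'=(1-o(1))p$ and $1/n=o(1/K)$. Therefore
$$c\le(1+o(1))\Big(\frac\Gamma K+\frac\delta p\Big)=(1+o(1))\Big(\frac1K+\frac{(2+1/K)\ln2}{\Lambda_\varepsilon}\Big).$$
The term $\ln2/(K\Lambda_\varepsilon)$ is $o(1/K)$, which completes the proof. ∎

The ratio does not return to $1$ as $\varepsilon\to\infty$, because the hard horizon grows with $e^\varepsilon$. The next section keeps track of the horizon.

## 7 Competitive Ratio Against Non-private Benchmarks

**Theorem 7.1.** *Let*
$$\Sigma=\frac1n+\min\Big\{1,\ \frac{e^\varepsilon}n,\ \frac{h(e^\varepsilon/n)}\Lambda\Big\}.$$
*There is an absolute constant $c_0>0$ such that, for all $n\ge1$ and $\varepsilon\ge0$,*
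$$c_0\Sigma\ \le\ \sigma_n(\varepsilon,R)\ \le\ (1+o(1))\,\Sigma.$$
*The lower bound also holds against the prophet $\mathcal M$. It is attained for all $n$ at once by the random ruler with $P=D$.*

Since $h(a)$ is of order $\min(1,a)(1+|\ln a|)$, this is the entry of Table 1.

*Proof.* Write $a=K/n$.

*Lower bound.* The term $1/n$ comes from (4). With $P=D$ we have $\zeta\ge1/3$ and $\Xi\le6\ln D$, where $\ln D=\Lambda+O(1)$. Also $aq\le1/n$. By Propositions 4.1(b) and 4.2, it suffices to show that $h_D(a)=\Omega(\min\{\Lambda,a\Lambda,h(a)\})$. There are three cases.

- If $a\ge D-1$, then $h_D(a)\ge h_D(D-1)\ge\ln D-1/D$.
- If $2/D\le a\le D-1$, then $h(a)\ge\min(a,1)\ge2/D$, so $h_D(a)\ge h(a)/2$.
- If $a<2/D$, then $h_D(a)\ge\int_{1/D}^1\ln(1+a/v)\,dv\ge\frac a2\ln D$.

*Upper bound.* Clearly $\sigma_n\le1$. For i.i.d. Bernoulli values of mean $\mu$, we have $\mathcal V_{Q_{1:n}}\le K\mu$ and $\mathcal V=1-(1-\mu)^n$. Letting $\mu\to0$ gives $\sigma_n\le a$. If $a<e^{-\Lambda}$, then $h(a)\ge a\ln(1/a)\ge a\Lambda$ and we are done.

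Assume now that $a\ge e^{-\Lambda}$. Apply Lemma 5.2 to the pair of Proposition 5.1(a), with $\lambda$ attaining the minimum in (1). Let all $X_i$ have law $F^y$, where $y=1/(n\Lambda)$. By (7),
$$\mathcal V_{Q_{1:n}}\le\mathbb E\max_i\mathbb E[X_i\mid Z_i]\le1/B+\Gamma y+ny\delta.$$
By (6), stopping at the first value that is at least $1$ earns at least $(1-ny)\,ny/(1+y)=(1-o(1))ny$. Hence
$$\sigma_n\le(1+o(1))\Big(\frac\Lambda B+\frac\Gamma n+\delta\Big)=(1+o(1))\Big(\Lambda e^{-2\Lambda}+\frac1n+\frac{h(a)}\Lambda\Big).$$
The first term is negligible, because $h(a)\ge\min(a,1)\ge e^{-\Lambda}$. ∎

With tailored mechanisms, the budget $\varepsilon=\ln n$ already gives a limiting ratio of $1/2$ [Azize et al. 2026]. Prior-free mechanisms need a budget that grows with the range.

**Corollary 7.2.** *Fix $\gamma\in[0,1]$ and let $\varepsilon=\ln n+\gamma\ln\ln R$. As $n,R\to\infty$,*
$$c_0\gamma-o(1)\le\sigma_n(\varepsilon,R)\le\gamma+o(1).$$

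*Proof.* By (1), $h(e^{\gamma\Lambda})=\gamma\Lambda+O(1)$. ∎

**Corollary 7.3.** *If values may be arbitrary nonnegative random variables with finite means, then $\rho=e^{-\varepsilon}$ and $\sigma_n=1/n$ exactly.*

*Proof.* The lower bounds are (4). For the upper bounds, restrict the mechanisms to $\mathcal X_R$ and let $R\to\infty$ in Theorem 7.1, with $n$ and $\varepsilon$ fixed. This gives $\sigma_n\le1/n$. The same restriction gives $\rho\le\rho(\varepsilon,R)$ for every $R$, and Theorem 6.1 applies. ∎

## 8 Conclusion and Future Work

The optimal private stopping strategy depends on being allowed to ask the right question. If the question is fixed in advance and the range is unbounded, no mechanism improves on the worst-case guarantee of the blind rule. On a bounded range the loss is at most doubly logarithmic, and the random ruler attains the optimal leading constant.

Three questions remain. First, Theorem 7.1 leaves a constant factor open. Second, one bit suffices for tailored mechanisms, whereas the ruler sends many, and we do not know how short an optimal prior-free report can be. Third, our mechanisms are non-interactive and use independent randomness. Interaction does not help a designer who knows the prior [Azize et al. 2026], but here earlier reports could help later agents locate the threshold.

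## A Missing Proofs of Section 5

For a measure $\alpha$, write $\alpha f=\sum_s\alpha(s)f(s)$, and let $\|\alpha\|$ be its mass. Let $\mathbf e_s$ be the unit mass at $s$, and put $\kappa=K-1$. A *staircase* on $I\subseteq[m]$ is a function $f=1+\kappa\mathbf 1_S$ with $S\subseteq I$.

We use three properties of the decreasing function $\psi$:
$$\psi(\lambda+\lambda')\le e^{-\lambda'}\psi(\lambda),\qquad\int_0^\infty\psi=\frac{\pi^2}6,\qquad\lambda\psi(\lambda)\le(\ln2)^2\qquad(\lambda,\lambda'>0). \tag{9}$$
The first two follow from $\psi(\lambda)=\sum_{j\ge1}e^{-j\lambda}/j$. The third says that the symmetric function $g(x)=\ln x\,\ln(1-x)$ is largest at $x=1/2$. Indeed, $x(1-x)g'(x)=(1-x)\ln(1-x)-x\ln x$ is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there.

### A.1 Reduction to Staircases

**Lemma A.1.** *Let $(\beta_t,\alpha_t)_{t\in G}$ be measures on $I$. Suppose that every staircase $f$ on $I$ satisfies*
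$$\sum_{t\in G}(\beta_tf-\alpha_tf)_+\le C\sum_{s\in I}f(s).$$
*Then $\sum_{t\in G}\Delta_Q(\beta_t,\alpha_t)\le C|I|$ for every $\varepsilon$-LDP mechanism $Q$.*

*Proof.* The staircases are the vertices of $[1,K]^I$. By convexity and homogeneity, the hypothesis extends to all nonnegative multiples of points of this cube.

Let $f_z(s)$ be the density of $Q(\cdot\mid B^s)$ with respect to $\nu=\sum_{s\in I}Q(\cdot\mid B^s)$. By privacy, $f_z$ is such a multiple for $\nu$-almost every $z$. Integrate the inequality over $z$, using
$$\Delta_Q(\beta,\alpha)=\int(\beta f_z-\alpha f_z)_+\,d\nu(z),\qquad\int f_z(s)\,d\nu(z)=1.\qquad∎$$

### A.2 The Hilbert Transform of an Indicator

Let $k(0)=0$, and for an integer $j\ne0$ let
$$k(j)=\int_0^1\!\!\int_0^1\frac{du\,dv}{j+u-v}.$$
This kernel is odd. By (1), $k(j)=h(j)-h(j-1)$ for $j\ge1$. For a finite set $S\subset\mathbb Z$, put $H_S(t)=\sum_{s\in S}k(s-t)$.

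The next lemma is a discrete consequence of the Boole–Stein–Weiss identity. We include the classical argument.

**Lemma A.2.** *For every $\lambda>0$, $\ \sum_{t\in\mathbb Z\setminus S}(H_S(t)-\lambda)_+\le|S|\,\psi(\lambda)$.*

*Proof.* Assume $S\ne\emptyset$, and let $E=\bigcup_{s\in S}[s,s+1]$ have components $[a_1,b_1],\dots,[a_r,b_r]$, from left to right. For $y\notin E$, set
$$F(y)=\int_E\frac{dx}{x-y}=\ln\prod_{j=1}^r\frac{y-b_j}{y-a_j}.$$
The function $F$ increases strictly from $0$ to $+\infty$ on $(-\infty,a_1)$, and from $-\infty$ to $+\infty$ on each $(b_{j-1},a_j)$. It is negative on $(b_r,\infty)$.

So for $u>0$ we have $\{F>u\}=\bigcup_j(c_j,a_j)$, where $c_1,\dots,c_r$ are the roots of the polynomial $e^u\prod_j(y-a_j)-\prod_j(y-b_j)$. These roots sum to $(e^u\sum_ja_j-\sum_jb_j)/(e^u-1)$. Hence $\{F>u\}$ has measure $|S|/(e^u-1)$. Integrating over $u>\lambda$ gives
$$\int_{\mathbb R\setminus E}(F-\lambda)_+=|S|\,\psi(\lambda).$$
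For $t\notin S$ we have $H_S(t)=\int_t^{t+1}F$, and Jensen's inequality concludes. ∎

Let $\lambda'=1+\ln\Lambda$. For an interval of integers $J$ and a point $t\in J$, define
$$\beta_t^J=\sum_{s\in J,\ s>t}k(s-t)\,\mathbf e_s,\qquad\alpha_t^J=\lambda'\mathbf e_t+\sum_{s\in J,\ s<t}k(t-s)\,\mathbf e_s.$$
Call $t$ *central* in $J$ if both $J\cap(-\infty,t]$ and $J\cap[t,\infty)$ have at least $|J|/\Lambda$ points. At most $2|J|/\Lambda$ points of $J$ are not central.

Each of the two sums has mass $h(j)$, where $j$ is its number of terms. For central $t$, (1) places both masses in $[\ln|J|-\ln\Lambda,\ \ln|J|+1]$. Consequently,
$$\|\beta_t^J\|=\ln|J|+O(\ln\Lambda),\qquad0\le\|\alpha_t^J\|-\|\beta_t^J\|\le2\lambda'. \tag{10}$$

**Lemma A.3.** *For $f=1+\kappa\mathbf 1_S$ and every $\lambda>0$,*
$$\sum_{t\text{ central in }J}\big(\beta_t^Jf-\alpha_t^Jf-\kappa\lambda\big)_+\le\Big(1+\frac1\Lambda\Big)\psi(\lambda)\,\kappa\,|S\cap J|.$$

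*Proof.* We may assume $S\subseteq J$. By (10), for central $t$,
$$\beta_t^Jf-\alpha_t^Jf\le\kappa\big(H_S(t)-\lambda'\mathbf 1_S(t)\big).$$
Let $T$ be the set of central points whose term is positive, and let $T'=T\cap S$. Since $k$ is odd, $\sum_{t\in T'}H_{T'}(t)=0$. The sum in the statement is therefore at most
$$\kappa\sum_{t\in T\setminus S}\big(H_S(t)-\lambda\big)+\kappa\sum_{t\in T'}\big(H_{S\setminus T'}(t)-\lambda-\lambda'\big).$$
Lemma A.2, applied to $S$ and to $S\setminus T'$, bounds this by $\kappa|S|(\psi(\lambda)+\psi(\lambda+\lambda'))$. Now use (9). ∎

### A.3 Proof of Proposition 5.1

We construct unnormalized measures and then divide $\beta_t$ and $\alpha_t$ by $\|\beta_t\|$. This divides $\Delta_Q$ by the same number. Since mass can be added to $\alpha_t$, an upper bound on $\|\alpha_t\|$ is enough.

**Part (a).** Let $I=[m]$ and let $G$ be its set of central points. Put
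$$\beta_t=\beta_t^I,\qquad\alpha_t=\alpha_t^I+\kappa\lambda\,\mathbf e_t.$$
Every staircase has $f(t)\ge1$ and $\kappa|S|\le\sum_sf(s)$. By Lemma A.3, the hypothesis of Lemma A.1 holds with $C=(1+1/\Lambda)\psi(\lambda)$. As $|G|\ge(1-2/\Lambda)m$, the average of $\Delta_Q(\beta_t,\alpha_t)$ over $G$ is at most $(1+o(1))\psi(\lambda)$.

By (10), $\|\beta_t\|=(1+o(1))\Lambda$ and $\|\alpha_t\|\le(1+o(1))\Lambda+K\lambda$. Normalizing proves (a).

**Part (b).** Let $\lambda=\ln2$, so that $\psi(\lambda)=\lambda$, and let $N=\lceil K\Lambda^2\rceil$. If $N>m$, then $\varepsilon\ge\Lambda-O(\ln\Lambda)$. In that case $\Lambda_\varepsilon=(1+o(1))\Lambda$, and (b) follows from (a).

Otherwise, let $\ell=\lfloor m/N\rfloor$ and split $I=[N\ell]$ into consecutive blocks $J_1,\dots,J_N$ of length $\ell$. Then
$$\ln|I|+\ln\ell=\Lambda_\varepsilon+O(\ln\Lambda).$$
Let $G$ consist of the points that are central both in $I$ and in their block. We have $|G|\ge(1-4/\Lambda)|I|$.

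Put $\theta=1/(K\Lambda)$ and define probability measures by
$$\gamma_1=\mathbf e_1,\qquad\gamma_{j+1}=(1-\theta)\gamma_j+\theta\,\mathrm{Unif}(J_j).$$
The measure $\gamma_j$ is supported on $\{1,\dots,\min J_j\}$. For $t\in G\cap J_j$, set
$$\beta_t=\beta_t^I+\beta_t^{J_j},\qquad\alpha_t=\alpha_t^I+\alpha_t^{J_j}+\Big(1+\frac1\Lambda\Big)\kappa\lambda\,\gamma_j.$$
By (10),
$$\|\beta_t\|=(1+o(1))\Lambda_\varepsilon,\qquad\|\alpha_t\|\le(1+o(1))(\Lambda_\varepsilon+K\ln2). \tag{11}$$

Fix a staircase $f=1+\kappa\mathbf 1_S$ on $I$. Let $d_j=\kappa|S\cap J_j|/\ell$, and define
$$A_1=0,\qquad A_{j+1}=(1-\theta)A_j+\theta d_j.$$
By induction, $\gamma_jf\ge1+A_j$. Hence $(1+1/\Lambda)\gamma_jf\ge1+(A_j+1/\Lambda)$, and for $t\in G\cap J_j$,
$$(\beta_tf-\alpha_tf)_+\le\big(\beta_t^If-\alpha_t^If-\kappa\lambda\big)_++\big(\beta_t^{J_j}f-\alpha_t^{J_j}f-\kappa\lambda(A_j+1/\Lambda)\big)_+.$$
Applying Lemma A.3 to $I$ and to each block gives
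$$\sum_{t\in G}(\beta_tf-\alpha_tf)_+\le\Big(1+\frac1\Lambda\Big)\Big(\lambda\kappa|S|+\ell\sum_{j=1}^Nd_j\,\psi\big(\lambda(A_j+1/\Lambda)\big)\Big). \tag{12}$$

It remains to bound the last sum. The interval $[(1-\theta)A_j,A_{j+1}]$ has length $\theta d_j\le1/\Lambda$, so it lies below $A_j+1/\Lambda$. Since $\psi$ is decreasing,
$$\theta d_j\,\psi\big(\lambda(A_j+1/\Lambda)\big)\le\int_{(1-\theta)A_j}^{A_j}\psi(\lambda u)\,du+\int_{A_j}^{A_{j+1}}\psi(\lambda u)\,du,$$
where the second integral is signed.

By (9), $\psi(\lambda u)\le\lambda/u$. So the first integral is at most $\lambda\ln\frac1{1-\theta}\le\frac{\lambda\theta}{1-\theta}$. The second integrals telescope over $j$, and their sum is at most $\pi^2/(6\lambda)$. Using $\theta\le1/\Lambda$ and $1/\theta\le N/\Lambda$, we obtain
$$\sum_{j=1}^Nd_j\,\psi\big(\lambda(A_j+1/\Lambda)\big)\le\frac{N\lambda}{1-\theta}+\frac{\pi^2}{6\lambda\theta}\le(1+o(1))N\lambda.$$

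Thus (12) is at most
$$(1+o(1))\,\lambda\,(\kappa|S|+N\ell)=(1+o(1))\ln2\sum_{s\in I}f(s),$$
uniformly in $S$. By Lemma A.1, the average of $\Delta_Q(\beta_t,\alpha_t)$ over $G$ is at most $(1+o(1))\ln2$. Normalizing with (11) proves (b). ∎
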